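# Optimal Compression Rates of Product-State Embeddings on the Boolean Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean data is usually loaded into a variational quantum model as a product state. The phase embedding stores one bit per qubit, and the embedding based on quantum random access codes stores three. Here we determine how many bits per qubit a product state can store when arbitrary classical preprocessing is allowed and a single linear model must express every function of degree at most $d$ on $n$ bits. For pure states the answer is $2\log(n/d)+O(\log\log(n/d))$. Thus, for any fixed degree, $(1+o(1))\,n/(2\log n)$ unentangled qubits are necessary and sufficient. We also determine the price of this compression. Under constant depolarizing noise and with observables of norm at most $\Lambda$, the same formula holds with $n$ replaced by $\min\{n,\log\Lambda\}$. The required norm is therefore doubly exponential in the number of bits per qubit. Lastly, we give a weaker norm bound for noiseless pure states and find the optimal order of compression for noisy product-state random access codes.

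**Index terms:** quantum machine learning, expressivity, Boolean cube, product states, quantum random access codes

## I. Introduction

Categorical features reach a quantum model as bit strings. The embedding of these strings determines both the number of qubits and the functions the model can represent. Herman *et al.* [1] analyzed two embeddings of the Boolean cube $\mathbb B^n=\{0,1\}^n$ into variational linear quantum models. The phase embedding uses $n$ qubits and expresses every real-valued function. The embedding of Yano *et al.* [2], built from quantum random access codes (QRACs) [3], uses $\lceil n/3\rceil$ qubits. It expresses all functions of degree one but misses some of degree two. To cover higher degrees, [1] uses ensembles of models with classically preprocessed inputs, and it suggests further study of such preprocessing.

Both embeddings prepare product states, for which three bits per qubit looks like a ceiling. There is no QRAC of four bits into one qubit [4]. Liu [5] showed that, without shared randomness, readouts of Pauli weight one have no worst-case advantage beyond three bits per qubit. The ceiling also holds if each input bit influences only one qubit: after the states of the other qubits are frozen, all outputs lie in a four-dimensional space of functions.

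In this article, every rotation angle may depend on the whole input. We ask:

*How few unentangled qubits does one linear model need in order to express all functions of degree at most $d$, and how large must its observables be?*

Earlier results do not indicate the answer. Without the product constraint, one can apply the code of Iwama *et al.* [6] to the list of low-degree parities and use $O(d\log n)$ qubits. For a continuous input, even product states supply exponentially many frequencies [7]. Thumwanit *et al.* [8] trained the angles of product embeddings numerically, without a representability guarantee. Jerbi *et al.* [9] proved by a dimension argument that expressing *all* parities takes $\Omega(n)$ qubits. The bounds for QRACs and their variants [3], [10]–[12] concern general states and allow a compression rate polynomial in the inverse bias. The closest result we know on product structure is that of Khavari and Rabusseau [13], who placed the VC dimension of rank-one tensors in $(\mathbb R^2)^{\otimes m}$ between $m$ and $O(m\log m)$. That problem prescribes only the signs of the outputs, whereas we prescribe their values.

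### A. Main Results

Let $\kappa$ be the number of real parameters of each qubit. It is 1 for equatorial states, as in the phase embedding, 2 for pure states, as in the QRAC embedding, and 3 for mixed states. The *rate* is the number of input bits per qubit.

1. The optimal rate of a product embedding that expresses all functions of degree at most $d$ is $\kappa\log(n/d)+O(\log\log(n/d))$, uniformly in $n$ and $d$ (Theorems 1 and 2).
2. Suppose that the qubits suffer constant depolarizing noise and that each parity must be represented with norm at most $\Lambda$. Then the optimal rate is $\kappa\log K+O(\log\log K)$, where $K=\min\{n,\log\Lambda\}/d$ (Theorem 3). For fixed $d$ and polynomial $\Lambda$, this means $\Theta(n/\log\log n)$ qubits.
3. Noisy product-state QRACs with success probability $1/2+\gamma$ have optimal rate $\Theta(\log\log(1/\gamma))$ (Corollary 1). For general states, Nayak's bound [10] allows a rate of order $\gamma^{-2}$.
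4. For noiseless pure states, reaching the rate in item 1 to leading order still requires $\log\Lambda\ge d\,(n/d)^{1-o(1)}$ (Theorem 4).

As in [1], we assume a universal trainable block and a freely chosen diagonal observable.

### B. Paper Organization

Section II fixes the model. Section III constructs the embedding and proves that its rate is optimal. Section IV treats observables of bounded norm. The appendices contain a coding lemma and the proof of Theorem 4.

## II. Preliminaries

Logarithms are binary, and constants in $O(\cdot)$ are absolute unless stated otherwise. We use the Euclidean norm for vectors and the operator norm for matrices.

### A. Fourier Analysis on the Boolean Cube

Every $g:\mathbb B^n\to\mathbb R$ has an expansion $g=\sum_s\widehat g(s)\chi_s$ in the parities $\chi_s(b)=(-1)^{s\cdot b}$. Its degree is the largest Hamming weight $\mathrm{wt}(s)$ with $\widehat g(s)\ne0$. Throughout, $1\le d\le n$.

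### B. Linear Quantum Models with Product Embeddings

For $u\in\mathbb R^3$, put $\sigma(u)=\frac12(\mathbb I+u_1\mathsf X+u_2\mathsf Y+u_3\mathsf Z)$. Let $\Sigma_1$ be the equator $\{\|u\|=1,\ u_3=0\}$, let $\Sigma_2$ be the unit sphere, and let $\Sigma_3$ be the unit ball.

A *$\kappa$-parameter product embedding* on $m$ qubits is any map
$$b\mapsto v(b)=(v_1(b),\dots,v_m(b))\in\Sigma_\kappa^m .$$
Its rate is $n/m$. Under depolarizing noise of known strength $\eta\in[0,1/2]$, its feature state is
$$\rho_\eta(b)=\bigotimes_{i=1}^m\sigma\big((1-\eta)v_i(b)\big).$$
Classical correlations between qubits are excluded along with entanglement.

A linear model outputs $\mathrm{Tr}[O\rho_\eta(b)]$, where $O=W^\dagger(\theta)DW(\theta)$ ranges over all Hermitian operators. The output equals $P_O(v(b))$, where
$$P_O(v)=\mathrm{Tr}\Big[O\bigotimes_{i=1}^m\sigma\big((1-\eta)v_i\big)\Big].\tag{1}$$
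This polynomial on $(\mathbb R^3)^m$ is *multi-affine*, meaning affine in each $v_i$.

The embedding is *$(d,\Lambda)$-expressive* if every $\chi_s$ with $\mathrm{wt}(s)\le d$ is the output of an observable of norm at most $\Lambda$. Every $g$ of degree at most $d$ is then represented exactly, with norm at most $\Lambda\sum_s|\widehat g(s)|$. The norm controls the number of shots, and it enters the generalization bound of [1].

Let $R_\kappa(n,d;\Lambda,\eta)$ be the largest rate of such an embedding. We allow $\Lambda=\infty$ and abbreviate $R_\kappa(n,d)=R_\kappa(n,d;\infty,0)$. Throughout,
$$K:=\frac{\min\{n,\log\Lambda\}}{d},$$
and $K_0$ is a sufficiently large absolute constant.

## III. Product Embeddings for the Boolean Cube

### A. Histogram Embedding

A Bloch coordinate can hold a symbol from a large alphabet, but an observable on that qubit cannot extract every function of the symbol. Our embedding also records how often each symbol occurs in a row of qubits. The *other* qubits in the row then determine the missing symbol, and they do so through a multi-affine polynomial. The identity behind this is a form of Lagrange interpolation.

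**Lemma 1.** *Let $p,\ell\ge1$ be integers, $q=2^p$, and $h=q\lceil\log(\ell+1)\rceil$. There is a $\kappa$-parameter product embedding of $x\in\mathbb B^{\kappa p\ell}$ on $\ell+\kappa h$ qubits for which every $(-1)^{x_j}$ is represented with norm at most $3^hq(4q)^\ell$.*

*Proof.* Let $\mathcal A=\{j/q-1/2:0\le j<q\}$. Read $x$ as $\kappa$ rows, each consisting of $\ell$ symbols from $\mathcal A$. The $i$th symbols of the rows become the first $\kappa$ Bloch coordinates of qubit $i$. They form a vector of norm at most $\sqrt3/2$. If $\kappa<3$, choose coordinate $\kappa+1$ to make the norm one. In addition, write the histogram of each row with $h$ bits, and store these bits in the states $|\pm\rangle$.

Fix a row $(y_1,\dots,y_\ell)$ and a position $i$. It suffices to represent $f(y_i)$ for every $f:\mathcal A\to\{\pm1\}$. Let $Q_l$ be the Pauli operator of this row on qubit $l$, divided by $1-\eta$. It has expectation $y_l$ and norm at most 2.

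For a histogram $\mu$ and a symbol $\alpha$ with $\mu_\alpha\ge1$, define
$$N_{\alpha,\mu}=[z^{\mu_\alpha-1}]\prod_{l\ne i}\big((z+\alpha)\mathbb I-Q_l\big),\qquad C_{\alpha,\mu}=\prod_{\beta\ne\alpha}(\alpha-\beta)^{\mu_\beta},$$
where $[z^j]$ extracts a coefficient. The operator $N_{\alpha,\mu}$ is Hermitian. Cauchy's estimate on $|z|=1$ gives $\|N_{\alpha,\mu}\|\le4^\ell$, and the spacing of $\mathcal A$ gives $|C_{\alpha,\mu}|\ge q^{-\ell}$.

Since the state is a product, the expectation of $N_{\alpha,\mu}$ is
$$[z^{\mu_\alpha-1}]\prod_{l\ne i}(z+\alpha-y_l).$$
Suppose that $\mu$ is the true histogram. If $y_i\ne\alpha$, then $\mu_\alpha$ factors equal $z$, and the coefficient vanishes. If $y_i=\alpha$, exactly $\mu_\alpha-1$ factors equal $z$, and the coefficient is $C_{\alpha,\mu}$.

Let $E_\mu$ be the tensor product of the $h$ operators $\frac12(\mathbb I\pm\mathsf X/(1-\eta))$ on the histogram register, with signs given by the bits of $\mu$. Its expectation is one for the true histogram and zero for any other. Also $\sum_\mu\|E_\mu\|\le3^h$. Hence
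$$O=\sum_\mu E_\mu\otimes\sum_{\alpha:\,\mu_\alpha\ge1}\frac{f(\alpha)}{C_{\alpha,\mu}}N_{\alpha,\mu}$$
has expectation $f(y_i)$ and satisfies the norm bound. ∎

For example, $\kappa=p=2$ and $\ell=255$ place 1020 bits on 319 pure qubits, where the QRAC embedding uses 340. When $\kappa=1$, the observables involve only $\mathbb I$ and $\mathsf X$, so they are linear functionals of a rank-one tensor in $(\mathbb R^2)^{\otimes m}$. The parameters below therefore also show that the $O(m\log m)$ bound of [13] has the right order.

To embed $t$ bits, pad with zeros and take
$$p=\lfloor\log t-3\log\log t\rfloor,\qquad \ell=\lceil t/(\kappa p)\rceil .$$
Then $h=O(t/\log^2t)$. For large $t$, we obtain
$$\text{rate at least }\kappa\log t-O(\log\log t),\qquad\text{norm at most }2^{2t}.\tag{2}$$

### B. Functions of Higher Degree

Reading one bit in Lemma 1 occupies almost a whole row, so two such readouts cannot be multiplied. We therefore spread the input over many buckets and read at most one bit from each. This is the purpose of the batch codes of Ishai *et al.* [14], and high-rate constructions from sparse parity checks appear in [15]. We need the following version, which is uniform in $n$ and $d$ and is proved in Appendix A.

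**Lemma 2.** *Let $K\ge K_0$ and $n\ge Kd$. Let $c$ be the least even integer with $c\ge\log K+3$, and let $t=\lfloor K/(100c^5)\rfloor$. There is a linear encoding of $\mathbb B^n$ into at most $(1+2/c)n$ bits, divided into buckets of size $t$, with the following property. Every sum modulo two of at most $d$ input bits equals a fixed sum of at most $c^2d$ stored bits that lie in distinct buckets.*

**Theorem 1.** *For $\kappa\in\{1,2,3\}$, $\eta\in[0,1/2]$ and $K\ge K_0$,*
$$R_\kappa(n,d;\Lambda,\eta)\ge\kappa\log K-O(\log\log K).$$

*Proof.* Apply Lemma 2 and give each bucket its own histogram embedding. A parity of weight at most $d$ is a product of at most $c^2d$ signs from distinct buckets. The tensor product of their observables represents it. By (2), its norm is at most $2^{2tc^2d}\le2^{Kd}\le\Lambda$.

The rate is at least $(\kappa\log t-O(\log\log t))/(1+2/c)$. Since $\log t=\log K-O(\log\log K)$ and $c\ge\log K$, the claim follows. ∎

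The preprocessing only computes parities and counts symbols. For $\kappa\le2$, each qubit is prepared with at most two rotations. Each parity can be estimated from single-qubit Pauli measurements followed by classical postprocessing.

### C. The Optimal Rate

Partition $[n]$ into $k=\lceil n/d\rceil$ blocks $B_1,\dots,B_k$ of size at most $d$. For $a\in\mathbb B^{B_j}$, the indicator of $b|_{B_j}=a$ is an average of signed parities of weight at most $d$. A $(d,\Lambda)$-expressive embedding therefore has polynomials $P_{j,a}$ of the form (1), with observables of norm at most $\Lambda$, such that
$$P_{j,a}(v(b))=\mathbf 1\big[b|_{B_j}=a\big].\tag{3}$$

**Theorem 2.** *Every $(d,\Lambda)$-expressive $\kappa$-parameter product embedding has rate at most $\kappa\log(2\lceil n/d\rceil+1)$. Consequently, for $n/d\ge K_0$,*
$$R_\kappa(n,d)=\kappa\log(n/d)+O(\log\log(n/d)).$$

*Proof.* Multiplying one polynomial (3) for each block gives the indicator of any chosen point of $\mathbb B^n$. These $2^n$ products are linearly independent on $\Sigma_\kappa^m$, and they have degree at most $k$ in each $v_i$.

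Polynomials of degree at most $k$ on $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ form spaces of dimensions $2k+1$, $(k+1)^2$ and $\binom{k+3}3$, respectively. In each case the dimension is at most $(2k+1)^\kappa$, so $2^n\le(2k+1)^{\kappa m}$. Theorem 1 with $\Lambda=\infty$ gives the matching rate. ∎

If $n/d<K_0$, the phase embedding is optimal up to a constant factor. The minimum number of qubits is thus $\Theta\big(n/\log(1+n/d)\big)$ for all $1\le d\le n$.

## IV. Observables of Bounded Norm

The norms in Theorem 1 are doubly exponential in the rate. We show that this is necessary under noise. After a coarse random rounding of the Bloch vectors is fixed, a bounded observable behaves like a polynomial of *total* degree about $\log\Lambda$, however many qubits it acts on. We then make the dimension argument robust to this approximation.

### A. Taylor Expansion at a Random Point

The first lemma uses Hoeffding's orthogonal decomposition [16].

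**Lemma 3.** *Let $P$ be multi-affine on $(\mathbb R^3)^m$, and fix $v$. Let $w_1,\dots,w_m$ be independent, finitely supported random vectors with $\mathbb Ew_i=v_i$. Suppose that*
$$\mathbb E\,P\big(v+4(w-v)\big)^2\le\Gamma^2.\tag{4}$$
*For $J\ge1$, let $T^w$ be the Taylor polynomial of $P$ at $w$ of total degree less than $J$. Then*
$$\mathbb E\big(T^w(v)-P(v)\big)^2\le4^{-J}\Gamma^2.$$

*Proof.* Put $\xi=w-v$ and write $P(v+\tau\xi)=\sum_j\tau^jF_j$. Here $F_0=P(v)$ and $F_j=\sum_{|S|=j}F_S$, where $F_S$ is a multilinear function of $(\xi_i)_{i\in S}$. The $\xi_i$ are independent with mean zero, so distinct $F_S$ are orthogonal. Hence (4) says that $\sum_j16^j\,\mathbb EF_j^2\le\Gamma^2$.

The value $T^w(v)$ is obtained by expanding $\tau\mapsto P(v+\tau\xi)$ at $\tau=1$ through order $J-1$ and evaluating at $\tau=0$. Therefore
$$T^w(v)=\sum_jF_j\sum_{l<J}(-1)^l\binom jl=F_0+(-1)^{J-1}\sum_{j\ge J}\binom{j-1}{J-1}F_j .$$
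By orthogonality, the mean squared error is at most $\sum_{j\ge J}4^j\,\mathbb EF_j^2\le4^{-J}\Gamma^2$. ∎

**Lemma 4.** *Consider a $\kappa$-parameter product embedding satisfying (3), and let $K\ge K_0$. Suppose that every point of $\Sigma_\kappa$ is the mean of a random point of a fixed finite set $\mathcal W\subset\mathbb R^3$. Suppose also that, when these roundings are applied independently, every $P_{j,a}$ satisfies (4) at every $v(b)$, with $0\le\log\Gamma=O(Kd)$. Then the rate $R$ satisfies*
$$R\le\kappa\log K+\log|\mathcal W|+O\big(\log\log(K|\mathcal W|)\big).$$

*Proof.* We may assume that $R\ge4$. Put $\varepsilon=1/R$ and $J=\lceil\log\Gamma+d+2\log R\rceil$. Note that $\varepsilon k\le m$ and $kd\le2n$.

Fix $b$ and round $v(b)$ to $w$. Call block $j$ *bad* if
$$\sum_a\big(T^w_{j,a}(v(b))-P_{j,a}(v(b))\big)^2>\varepsilon^2 .$$
By Lemma 3, the left side has expectation at most $2^d4^{-J}\Gamma^2\le\varepsilon^4$. Each block is therefore bad with probability at most $\varepsilon^2$. Choose $w=w(b)$ for which at most $\varepsilon^2k$ blocks are bad.

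Label $b$ by $w(b)$, its set of bad blocks, and its bits in those blocks. The binary entropy satisfies $H(x)\le2\sqrt x$, so there are at most $2^{kH(\varepsilon^2)}\le2^{2m}$ possible sets of bad blocks. Each covers at most $\varepsilon^2kd\le m$ bits. Some set $\mathcal S$ of inputs thus shares one label and has
$$|\mathcal S|\ge2^n/(8|\mathcal W|)^m.\tag{5}$$

Using this common label, define a matrix indexed by $b,b'\in\mathcal S$:
$$A_{b,b'}=\prod_{j\text{ not bad}}T^w_{j,\,b'|_{B_j}}(v(b)).$$
If $j$ is not bad, the vector $(T^w_{j,a}(v(b)))_a$ lies within distance $\varepsilon$ of the standard basis vector at $b|_{B_j}$. Hence $A_{b,b}\ge(1-\varepsilon)^k$. Elements of $\mathcal S$ are determined by their bits outside the bad blocks, so each row has squared norm at most $(1+\varepsilon)^{2k}$. The standard trace bound on rank (see, e.g., [17]) gives
$$\operatorname{rank}A\ge\frac{(\mathrm{Tr}A)^2}{\sum_{b,b'}A_{b,b'}^2}\ge|\mathcal S|\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{2k}\ge2^{-6m}|\mathcal S|.\tag{6}$$

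On the other hand, each column is a polynomial of total degree at most $kJ$ in $v(b)\in\Sigma_\kappa^m$. If $\kappa<3$, the equation $\|v_i\|=1$ reduces the exponent of coordinate $\kappa+1$ of each $v_i$ to zero or one. For every $\kappa$, we therefore have
$$\operatorname{rank}A\le2^m\binom{\kappa m+kJ}{\kappa m}\le2^m\Big(e+\frac{ekJ}{\kappa m}\Big)^{\kappa m}.\tag{7}$$
Here $kJ/m\le2RJ/d=O(R(K+\log R))$. Combining (5)–(7) yields
$$R\le\kappa\log K+\log|\mathcal W|+O(\log R).$$
This implies $R=O(\log(K|\mathcal W|))$. Substituting that estimate into the last term proves the lemma. ∎

### B. Noisy Qubits

**Theorem 3.** *For $\kappa\in\{1,2,3\}$, $0<\eta\le1/2$ and $K\ge K_0$,*
$$R_\kappa(n,d;\Lambda,\eta)=\kappa\log K+O\big(\log\log K+\log(1/\eta)\big).$$

*Proof.* Theorem 1 gives the lower bound. If $\log\Lambda\ge n$, Theorem 2 gives the upper bound. We may therefore assume that $\log\Lambda=Kd$.

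Let $\mathcal W=\frac\eta8\mathbb Z^3\cap[-2,2]^3$, so that $|\mathcal W|=O(\eta^{-3})$. Round each coordinate to one of its two neighboring grid values, preserving its mean. Then $\|w_i-v_i\|\le\sqrt3\,\eta/8$, and
$$(1-\eta)\,\|v_i+4(w_i-v_i)\|\le(1-\eta)(1+\eta)\le1 .$$
Thus $P_{j,a}(v+4(w-v))$ is an expectation in a valid quantum state, and its absolute value is at most $\Lambda$. Apply Lemma 4 with $\Gamma=\Lambda$. ∎

At fixed noise and for sufficiently large $n$, the least norm that supports rate $R$ is consequently
$$\Lambda=2^{\,d\cdot2^{R/\kappa+O(\log R)}} .$$

The same order of compression is optimal when only the signs of the outputs must be correct.

**Corollary 1.** *Fix $0<\eta\le1/2$, and let $2^{-n}\le\gamma\le2^{-K_0-1}$. Consider product embeddings for which any requested bit of any input $b$ can be recovered from $\rho_\eta(b)$ with probability at least $1/2+\gamma$. Their largest rate is $\Theta(\log\log(1/\gamma))$, with constants depending on $\eta$.*

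*Proof.* For the construction, use Theorem 1 with $d=1$ and $\Lambda=1/(2\gamma)$, and measure $\frac12(\mathbb I\pm O/\Lambda)$.

Conversely, the decoders give observables $O_j$ of norm at most one with $(-1)^{b_j}P_{O_j}(v(b))\ge2\gamma$. Assume that the rate $R$ is at least 4. Use the rounding from Theorem 3 and take $J=\lceil\log(R/\gamma)\rceil$. By Lemma 3, each Taylor polynomial has error at least $\gamma$ with probability at most $R^{-2}$. Call such indices bad.

Labeling inputs as in Lemma 4 gives a set $\mathcal S$ satisfying (5). Its elements produce distinct sign patterns of $n$ fixed polynomials of degree at most $J$ in $3m$ variables. By Warren's theorem [18], in the form given in [19], any $N$ real polynomials of degree at most $J$ in $\nu\le N$ variables have at most $(8eJN/\nu)^\nu$ patterns in $\{-,0,+\}^N$. Hence $R\le\log(8|\mathcal W|)+3\log(8eJR/3)$, which implies $R=O(\log\log(1/\gamma))$. ∎

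### C. Noiseless Pure States

Without noise, the point $v+4(w-v)$ need not describe a quantum state. A finer rounding still controls the second moment in (4), as shown in Appendix B.

**Theorem 4.** *For $\kappa\in\{1,2\}$ and $K\ge K_0$,*
$$R_\kappa(n,d;\Lambda,0)\le\frac\kappa4\Big(3\log K+\log\frac nd\Big)+O\Big(\log\log\frac nd\Big).$$

Together with Theorem 1, this shows that, as $n/d\to\infty$, noiseless pure states reach rate $(\kappa-o(1))\log(n/d)$ if and only if $K=(n/d)^{1-o(1)}$.

## V. Conclusion

Classical preprocessing removes the ceiling of three bits per unentangled qubit. For fixed degree, one linear model on about $n/(2\log n)$ pure qubits represents every function exactly, and no pure product embedding does asymptotically better. Under noise, the observable norm must grow doubly exponentially with the rate, which severely limits the practical use of high rates. These results concern representability and do not address training.

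The noiseless problem at small norm remains open. For pure states, fixed $d$ and polynomial $\Lambda$, our bounds place the optimal rate between $(2-o(1))\log\log n$ and $(\frac12+o(1))\log n$. It would also be useful to replace the random code in Lemma 2 with an explicit one.

## Appendix A. Proof of Lemma 2

Put $r=c^2$ and $M=t\lceil n/(rt)\rceil$. Pad the input and arrange it in $r$ data columns of length $M$. Add $c$ parity columns of the same length, and cut every column into buckets of size $t$. The total length is
$$(r+c)M\le(1+1/c)(n+rt)\le(1+2/c)n .$$
Also $M\ge Kd/r\ge2d$ when $K_0$ is large.

For each *layer* $j\in[c]$, independently choose a uniformly random partition of the data columns and the $j$th parity column into $M$ *checks*. Each check contains one position from each of these $r+1$ columns. Set its parity bit so that its bits sum to zero.

For a data position $i$, let $C_j(i)$ consist of the other $r$ positions of its check in layer $j$. These positions lie in distinct buckets, and their bits sum to the bit at $i$. We show that the following holds with positive probability.

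> (∗) Every nonempty set $I$ of at most $d$ data positions has a pair $(i,j)\in I\times[c]$ such that $C_j(i)$ shares no bucket with any $C_{j'}(i')$, where $i'\in I\setminus\{i\}$ and $j'\in[c]$.

Given (∗), recover bit $i$ from $C_j(i)$ and continue inductively with $I\setminus\{i\}$. This uses at most $rd$ positions in distinct buckets, as the lemma requires.

Fix $I$ with $|I|=u$. Process the pairs $(i,j)\in I\times[c]$ in a fixed order. If the check of $i$ in layer $j$ is not yet known, reveal its other $r$ positions one at a time. A bucket is *marked* if it contains an element of $I$ or a previously revealed position. A *collision* occurs when a newly revealed position lies in a marked bucket.

A collision at position $z$ during the processing of $(i,j)$ *spoils* that pair and at most one other:

- If $z\in I$, it also spoils $(z,j)$.
- If the bucket of $z$ contains no element of $I$, it also spoils the pair that first marked that bucket.

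If there are fewer than $cu/2$ collisions, some pair $(i,j)$ is unspoiled. Its check was not known earlier, since revealing $i$ in layer $j$ would have spoiled it. Its $r$ revealed positions entered unmarked buckets, and no later position entered those buckets. In particular, its check contains no other element of $I$. For $i'\in I\setminus\{i\}$, every position of $C_{j'}(i')$ therefore belongs to $I$ or was revealed for another pair. Hence $(i,j)$ satisfies (∗) for $I$.

It remains to bound the probability of many collisions. Conditionally on the past, each revealed position is uniform among at least $M-u\ge M/2$ positions of its column. That column has at most $u+cu\le2cu$ marked buckets. The conditional probability of a collision is thus at most $4cut/M$, and at most $cur$ positions are revealed.

Put $x=rM/u$, so that $x\ge K$. The probability of at least $cu/2$ collisions is at most
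$$\binom{cur}{cu/2}\Big(\frac{4cut}M\Big)^{cu/2}\le\Big(\frac{8ec^5t}{x}\Big)^{cu/2}\le\Big(\frac K{4x}\Big)^{cu/2}.$$
There are at most $(ex)^u$ sets $I$ of size $u$, and
$$ex\Big(\frac K{4x}\Big)^{c/2}\le eK2^{-c}\le\frac e8 .$$
Property (∗) therefore fails with probability at most $\sum_{u\ge1}(e/8)^u<1$. ∎

## Appendix B. Proof of Theorem 4

We may assume that $m\le n$ and, by Theorem 2, that $\log\Lambda=Kd\le n$. Put
$$\delta=1\big/\big\lceil2(n/(Kd))^{1/4}\big\rceil\le1/2 .$$

We first construct the rounding. View $\Sigma_\kappa$ as the unit sphere in $\mathbb R^{\kappa+1}$. For every point $u$ of $\delta\mathbb Z^{\kappa+1}$ on the boundary of $[-1,1]^{\kappa+1}$, put $\hat u=u/\|u\|$. Let $\mathcal W$ consist of all points $\hat u$ and $(1+2\delta^2)\hat u$. Then $|\mathcal W|=O(\delta^{-\kappa})$.

For $v_i\in\Sigma_\kappa$, the point $v_i/\|v_i\|_\infty$ is a convex combination of such grid points within distance $\sqrt2\,\delta$. Projection onto the unit ball is 1-Lipschitz. Hence $v_i=\sum_uc_u\hat u$, where $c_u\ge0$ and all points used satisfy $\|\hat u-v_i\|\le\sqrt2\,\delta$.

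For these points, $1-\delta^2\le\langle\hat u,v_i\rangle\le1$. Taking the inner product of the expansion with $v_i$ gives $1\le\sum_uc_u\le1+2\delta^2$. It follows that $v_i$ is the mean of a random $w_i\in\mathcal W$ whose error $\xi_i=w_i-v_i$ satisfies
$$\|\xi_i\|\le3\delta,\qquad|\langle\xi_i,v_i\rangle|\le2\delta^2 .$$

Next we verify (4). Choose a basis of qubit $i$ in which $\sigma(v_i)=|0\rangle\langle0|$. Then $\sigma(v_i+4\xi_i)=|0\rangle\langle0|+\Delta$, where $\mathbb E\Delta=0$. The diagonal entries of $\Delta$ have modulus at most $4\delta^2$, and its off-diagonal entries have modulus at most $6\delta$. Put $\lambda=144\delta^2$. For every complex $2\times2$ matrix $N$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big|\mathrm{Tr}[N\sigma(v_i+4\xi_i)]\big|^2=|N_{00}|^2+\mathbb E\big|\mathrm{Tr}[N\Delta]\big|^2\le(1+\lambda^2)\sum_{x,y\in\mathbb B}\lambda^{x+y}|N_{xy}|^2 .$$

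This is an inequality between positive semidefinite forms in $N$, so it is preserved by tensor products. By independence, every observable with $\|O\|\le\Lambda$ satisfies
$$\mathbb E\,P_O(v+4\xi)^2\le(1+\lambda^2)^m\sum_{x,y\in\mathbb B^m}\lambda^{\mathrm{wt}(x)+\mathrm{wt}(y)}|O_{xy}|^2\le(1+\lambda^2)^{2m}\Lambda^2 .$$
The last step uses $2\lambda^{\mathrm{wt}(x)+\mathrm{wt}(y)}\le\lambda^{2\mathrm{wt}(x)}+\lambda^{2\mathrm{wt}(y)}$ and the fact that every row and column of $O$ has norm at most $\Lambda$.

Thus (4) holds with $\log\Gamma=\log\Lambda+O(\delta^4m)=O(Kd)$. Since $\log|\mathcal W|\le\frac\kappa4\log\frac n{Kd}+O(1)$, Lemma 4 completes the proof. ∎
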